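\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Fact}{Fact}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ext}{\I_{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\SGR}{\textsf{SGR}}

\title{Outward Influence Maximization in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{outward influence} of a seed set is the expected number of nodes it activates other than the seeds. Unlike influence spread, it gives no credit for the seeds themselves. It is not monotone, and the classical $1-1/e$ guarantee for choosing at most $k$ seeds does not apply to it. General algorithms for non-monotone submodular functions give ratios below $1/2$.

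We show that in \emph{undirected} networks, where all nodes have the same value and any node may be seeded, outward influence can be maximized within $1-1/e-\epsilon$ in randomized polynomial time for every fixed $\epsilon>0$. The edges may be arbitrarily correlated, provided that the live-edge graph can be sampled conditioned on being non-empty. At this level of generality the ratio is optimal: beating it is NP-hard already when contacts occur in independent groups. For the undirected independent cascade model we go further and obtain $1-1/e+c$ for a small absolute constant $c>0$.

The main tool is a new rounding of a semidefinite program, in which the rate of seeding a node is the square of a shifted Gaussian. The probability of missing a cluster of any size then has a closed form. The last result also uses the theorem of Khanna and Lucier on influence spread and the recently proved Kozma--Nitzan percolation inequality.
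\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a network and a model of how cascades spread, which $k$ nodes should start the cascade? Kempe, Kleinberg and Tardos \cite{KKT} measured a seed set $S$ by its \emph{influence spread} $\I(S)$, the expected number of nodes that end up active. They showed that the greedy algorithm finds a $(1-1/e-\epsilon)$-approximation, and this guarantee underlies most later work on the subject.

Influence spread counts the seeds, although these are paid for and not influenced. Nguyen, Nguyen, Vu and Dinh \cite{NNVD} pointed out that this term can hide all differences between seed sets, and proposed the \emph{outward influence} $\Ext(S)=\I(S)-|S|$ in its place. They proved that it is submodular but not monotone, and gave an algorithm to estimate it. The corresponding optimization problem remained.

The classical guarantee does not settle it. Against an optimal set of $k$ seeds with outward influence $\OPT$, that guarantee gives only $(1-1/e)\OPT-k/e$. This is vacuous when $\OPT\le k/(e-1)$, which is the regime of weak cascades that motivated the new measure. To our knowledge, the best ratios available so far come from general non-monotone submodular maximization: $0.401$ \cite{BF} and, very recently, $2\sqrt3-3\approx0.464$ \cite{AD}. For general functions given by a value oracle, no efficient algorithm reaches $0.478$ \cite{OV,Qi}. \emph{Can the classical guarantee be kept once the seeds stop counting?}

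We answer yes for undirected networks. There, a cascade fills the connected components, or \emph{clusters}, of a random graph. A cluster of $r$ nodes that holds $j\ge1$ seeds is worth $r-j$. For large $r$ this is a coverage problem, and for $r=2$ it is a cut problem. The two call for different methods. Coverage is handled by independent rounding, which achieves $1-1/e$ with nothing to spare. Cuts need correlated rounding, which can damage coverage. One rounding must serve every $r$ at once.

Our contributions are as follows. Throughout, all nodes have the same value, any node may be a seed, and cascades have no deadline.
\begin{itemize}
\item We give a $(1-1/e-\epsilon)$-approximation for every undirected live-edge model that can be sampled conditioned on having a live edge (Theorem~\ref{th:main}). There is no additive loss, even when $\OPT$ is exponentially small.
\item We show that $1-1/e$ is the exact threshold for this class of models, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{th:hard}).
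\item For the undirected independent cascade model we obtain $1-1/e+c$ with an absolute constant $c>0$ (Theorem~\ref{th:ic}). This extends to outward influence the theorem of Khanna and Lucier \cite{KL}, which it uses. The constant is tiny, and we do not determine the best ratio for this model.
\item We introduce \emph{Squared-Gaussian Rounding} (\SGR). It preserves the marginals of a semidefinite solution, and it recovers more than a $1-1/e$ fraction of the relaxed value of every cluster (Lemma~\ref{lem:key}). The analysis needs no computer search.
\end{itemize}
These results concern approximability. The running times are polynomial but not practical, and we report no experiments.

\textbf{Organization.} Section~\ref{sec:model} defines the problem and states its hardness. Section~\ref{sec:relax} builds the relaxation and Section~\ref{sec:round} rounds it. Section~\ref{sec:max} gives the two algorithms. Section~\ref{sec:work} discusses related work and Section~\ref{sec:con} concludes. The proofs are in the appendix.

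\section{Definitions and Properties}
\label{sec:model}

\textbf{Diffusion model.} An \emph{undirected model} on a set $V$ of $n$ nodes is a distribution over undirected graphs $g$ on $V$. The edges of $g$ are called \emph{live}, and its connected components are called \emph{clusters}. We write $C_u$ for the cluster of $u$, and $u\conn S$ if $C_u$ meets $S$. A seed set $S$ activates exactly the nodes $u$ with $u\conn S$. A cluster is \emph{non-trivial} if it has at least two nodes.

\begin{Definition}[Outward Influence \cite{NNVD}]
The outward influence of $S\subseteq V$ is
\[
\Ext(S)=\sum_{v\notin S}\Pr[v\conn S]=\E\sum_{C\text{ cluster of }g}|C\setminus S|\cdot\one[C\cap S\ne\emptyset].
\]
\end{Definition}

\begin{Definition}[Outward Influence Maximization]
Given a model and an integer $1\le k\le n$, find a set of at most $k$ nodes whose outward influence is close to $\OPT=\max_{|S|\le k}\Ext(S)$.
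\end{Definition}

We assume that $\Gamma=\Pr[g\text{ has an edge}]$ is positive, since otherwise $\OPT=0$. A model is \emph{samplable} if $g$ can be drawn in polynomial time conditioned on having an edge.

\subsection{Independent Cascade and Group Cascade Models}

In the \emph{undirected independent cascade} (IC) model, each edge of a given graph is live independently, with its own probability. A cascade tries each edge in at most one direction, so this is the usual IC model with symmetric probabilities.

In the \emph{group cascade} model we are given subsets of $V$, such as households or meetings. Each group is active independently, with its own probability, and all pairs inside an active group are live. The IC model is the case of groups of size two.

Both models are samplable by the importance sampling of \cite{NNVD}. Order the groups and choose the first active one from its conditional distribution. Then sample the later groups independently.

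Even under IC, our problem contains two familiar ones as limits. If many leaves are attached to every node by edges of probability $1$, it becomes ordinary influence maximization. If all probabilities tend to $0$, it becomes Max-Cut with at most $k$ nodes on one side.

\subsection{Hardness of Approximation}

A direct reduction from maximum coverage \cite{Feige} limits what can hold for all undirected models.

\begin{theorem}
\label{th:hard}
For every $\epsilon>0$, it is NP-hard to approximate outward influence maximization in the group cascade model within $1-1/e+\epsilon$.
\end{theorem}

Table~\ref{tab:syms} lists the notation used most often.

\begin{table}[h]\small\centering
\caption{Table of notations}
\label{tab:syms}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\alpha$, $\ell(x)$ & $\alpha=1-1/e$ and $\ell(x)=-\ln(1-x)$\\
$\cC$, $\omega$ & The sampled clusters and their common weight\\
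$f$, $f^*$, $F$ & The sampled objective, its optimum, and its multilinear extension\\
$(x,X)$, $K$ & A solution of the relaxation, and its covariance $K=X-xx^{\top}$\\
$m_C$, $Z_C$ & The relaxed number of seeds in $C$, and the relaxed indicator that $C$ is hit\\
$\Phi_C$, $\Phi$ & The relaxed value of $C$, and the total relaxed value\\
$t^+$, $|p|$ & $\max\{t,0\}$ and $\sum_u p_u$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Relaxation via Importance Sampling}
\label{sec:relax}

\textbf{General idea.} We replace the model by a polynomial list of clusters and write a semidefinite relaxation for that list. We then look for a solution whose covariance matrix has no large eigenvalue, so that the number of seeds will be concentrated after rounding.

\subsection{Sampling Non-trivial Clusters}

Draw $T$ independent graphs, each conditioned on having an edge. Let $\cC$ be the multiset of all their non-trivial clusters, and let $\omega=\Gamma/T$. The factor $\omega$ only fixes the scale, and the algorithms do not need to know it.

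\begin{Lemma}
\label{lem:sketch}
Fix at most $3n2^n$ functions $\phi$ on subsets of $V$, each with $0\le\phi(C)\le|C|$. For some $T=O(n^6\epsilon^{-2}(n+\log\frac1\delta))$, with probability at least $1-\delta$ all of them satisfy
\[
\Big|\,\omega\sum_{C\in\cC}\phi(C)-\E\sum_{C\text{ non-trivial cluster of }g}\phi(C)\Big|\le\frac{\epsilon\,\OPT}{n}.
\]
\end{Lemma}

In particular, the function
\[
f(S)=\omega\sum_{C\in\cC}|C\setminus S|\cdot\one[C\cap S\ne\emptyset]
\]
is within $\epsilon\OPT$ of $\Ext(S)$ for all $S$. Let $f^*=\max_{|S|\le k}f(S)$. If each node $u$ is seeded independently with probability $p_u$, the expected value of $f$ is $F(p)=\omega\sum_{C\in\cC}F_C(p)$, where
\begin{equation}
\label{eq:F}
F_C(p)=|C|\Big(1-\prod_{u\in C}(1-p_u)\Big)-\sum_{u\in C}p_u
=\sum_{v\in C}(1-p_v)\Big(1-\prod_{u\in C\setminus\{v\}}(1-p_u)\Big).
\end{equation}

\subsection{The Semidefinite Relaxation}

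A vector $x\in\mathbb R^V$ and a symmetric matrix $X$ are \emph{feasible} if
\[
X_{uu}=x_u,\qquad X_{uv}\ge0,\qquad K:=X-xx^{\top}\succeq0,\qquad |x|\le k.
\]
These constraints imply $0\le x_u\le1$. For a cluster $C$ put
\[
m_C=\sum_{u\in C}x_u,\qquad
Z_C=\min\Big\{1,\ \min_{u\in C}\Big(m_C-\sum_{v\in C\setminus\{u\}}X_{uv}\Big)\Big\},\qquad
\Phi_C=|C|Z_C-m_C .
\]
The inner minimum is the upper bound of Kounias \cite{Kounias} on the probability of a union. The objective $\Phi=\omega\sum_{C\in\cC}\Phi_C$ is concave in $(x,X)$.

A set $S$ of at most $k$ nodes gives the feasible point $(\one_S,\one_S\one_S^{\top})$. If $C$ contains $j$ seeds, the expression in the inner minimum equals $1$ when $u$ is a seed and $j$ otherwise. So $Z_C=\one[j\ge1]$ and $\Phi=f(S)$ at this point.

The next lemma plays the role of global correlation rounding \cite{BRS,RT}. It applies to every budget $k$ and does not need a hierarchy of relaxations.

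\begin{Lemma}
\label{lem:decor}
For $\epsilon,\eta\in(0,\frac12)$, a feasible point with $\Phi\ge f^*/(1+\epsilon)^2$ and $K\preceq\eta kI$ can be found in time $2^{O(\eta^{-2}\log(1/\eta))}\,\mathrm{poly}(n,T,1/\epsilon)$.
\end{Lemma}

\section{Squared-Gaussian Rounding}
\label{sec:round}

\textbf{Why independent rounding falls short.} Consider a cluster of $r$ nodes in which the relaxation places exactly one seed, uniformly at random. Then $x_u=1/r$ and $\Phi_C=r-1$. A rounding that preserves marginals recovers $\alpha\Phi_C$ exactly when it misses the cluster with probability at most $(1-1/r)/e$. Independent rounding misses it with probability
\[
(1-1/r)^r\approx\big(1-\tfrac1{2r}\big)/e,
\]
which is too large for every $r$.

The remaining $\frac1{2r}$ has to come from the correlations $-\frac1{r-1}$ between the nodes. Suppose that $u$ is seeded with probability about $x_u(1+N_u)^2/2$, where the $N_u$ are standard normal variables with these correlations. The linear term $x_uN_u$ supplies exactly the missing amount. Moreover, the expected exponential of a quadratic form in Gaussians can be computed exactly.

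\subsection{The Rounding Algorithm}

For $x\in[0,1)$ define a \emph{width} $s(x)$ and a \emph{shift} $a(x)$ by
\[
s(x)=\begin{cases}1-x,&x\le\frac12,\\[2pt] \dfrac{x}{4x-1},&x\ge\frac12,\end{cases}
\qquad\qquad
a(x)=\begin{cases}(1+x)\sqrt{x(1-x)},&x\le\frac12,\\[2pt] \dfrac{x(8x-1)}{8x-2},&x\ge\frac12.\end{cases}
\]
Define also a \emph{base rate}, which makes the marginals exact:
\[
h(x)=2\ell(x)-\ln\Big(1+\frac{x(1-x)}{s(x)}\Big)-\frac{a(x)^2}{s(x)+x(1-x)}.
\]

\medskip\noindent\textbf{Algorithm 1: \SGR.} The input is a feasible point $(x,X)$.
\begin{enumerate}
\item Draw a centered Gaussian vector $\xi\in\mathbb R^V$ with covariance $K$.
\item Return the vector $p$ with $p_u=1$ if $x_u=1$, and otherwise
\[
p_u=1-\exp\Big(-\frac{h(x_u)}2-\frac{(a(x_u)+\xi_u)^2}{2s(x_u)}\Big).
\]
\end{enumerate}

The analysis uses the auxiliary functions
\begin{equation}
\label{eq:aux}
d(x)=s(x)+x,\qquad \Theta_t(x)=h(x)+(1-x)\ln\frac{d(x)}{s(x)}+\frac{(a(x)+tx)^2}{d(x)} .
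\end{equation}
Note that $d\ge1$. The functions $s$ and $a$ were chosen to make the following lemma true.

\begin{Lemma}
\label{lem:convex}
On $[0,1)$ the function $h$ is nonnegative and convex, and $\Theta_t$ is convex for every $t\ge0$.
\end{Lemma}

\begin{Lemma}
\label{lem:marg}
The output of \SGR{} satisfies $p\in[0,1]^V$ and $\E p_u=x_u$. If $K\preceq\eta kI$, then $\E(|p|/k-1)^+\le3\eta^{1/4}$.
\end{Lemma}

\subsection{The Guarantee for One Cluster}

The following inequality is the core of the paper.

\begin{Lemma}
\label{lem:key}
Let $(x,X)$ be feasible and let $C$ be any set of $r\ge2$ nodes. Put $y=\max\{m_C,1\}/r$. The output of \SGR{} satisfies
\[
\E F_C(p)\ \ge\ \Big(1-\frac1e+\frac{y^2}{500}\Big)\,\Phi_C^+ .
\]
\end{Lemma}

The proof writes the probability of missing $C$ through a determinant and a quadratic form. The constraints that define $Z_C$ bound the off-diagonal part of $X$ in operator norm, and this turns both terms into sums over single nodes. Lemma~\ref{lem:convex} then reduces the claim to the case of equal marginals, which is checked directly.

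It remains to turn $p$ into a seed set. Pipage rounding \cite{AS,CCPV} does this at a cost proportional to the excess over the budget.

\begin{Lemma}
\label{lem:pipage}
Given $p\in[0,1]^V$, one can find in polynomial time a set $S$ with $|S|\le k$ and $f(S)\ge F(p)-(|p|/k-1)^+f^*$.
\end{Lemma}

\section{Outward Influence Maximization}
\label{sec:max}

\subsection{General Undirected Models}

\noindent\textbf{Algorithm 2.} The input is a samplable undirected model, a budget $k$, and parameters $\epsilon,\delta$.
\begin{enumerate}
\item Sample $\cC$ as in Lemma~\ref{lem:sketch}.
\item Compute $(x,X)$ by Lemma~\ref{lem:decor} with $\eta=(\epsilon/3)^4$.
\item Run \SGR{} and apply Lemma~\ref{lem:pipage} to its output.
\item Repeat step 3 independently $O(\epsilon^{-1}\log\frac1\delta)$ times and return the best set according to $f$.
\end{enumerate}

\begin{theorem}
\label{th:main}
For every samplable undirected model and all $\epsilon,\delta\in(0,1)$, Algorithm~2, run with $\epsilon/10$ and $\delta/2$, returns a set $S$ of at most $k$ nodes such that
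\[
\Pr\big[\Ext(S)\ge(1-1/e-\epsilon)\OPT\big]\ge1-\delta .
\]
Its running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size and $\log\frac1\delta$.
\end{theorem}

Group cascade models are samplable, so Theorems~\ref{th:hard} and~\ref{th:main} match.

\subsection{Beyond $1-1/e$ under IC}

When edges are independent, the ratio can be improved. We use three known results about the undirected IC model on a finite graph with arbitrary edge probabilities.

\begin{Fact}[Khanna and Lucier \cite{KL}]
\label{f:kl}
There is an absolute constant $c_0>0$ such that the greedy algorithm, with influence evaluated by sampling as usual, is a randomized polynomial-time $(1-1/e+c_0)$-approximation for $\max_{|S|\le k}\I(S)$.
\end{Fact}

\begin{Fact}[Tree-graph bound \cite{AN}]
\label{f:an}
If $\E|C_z|\le\Lambda$ for all nodes $z$, then $\E|C_z|^2\le\Lambda^3$ for all nodes $z$.
\end{Fact}

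\begin{Fact}[Kozma--Nitzan inequality; conjectured in \cite{KN}, with proofs in \cite{BR,Gouere}]
\label{f:kn}
For all nodes $v,o$ and every non-empty set $H$ of nodes,
\[
\Pr[v\conn o]\ge\Pr[v\conn H]\cdot\min_{z\in H}\Pr[z\conn o].
\]
\end{Fact}

\textbf{Our approach.} If $\OPT$ is much larger than $k$, the seeds are a negligible part of the spread, and Fact~\ref{f:kl} suffices. Otherwise, \SGR{} already beats $1-1/e$ on small clusters. Under IC, large clusters rarely form unless they pass through influential nodes. A few additional seeds capture a constant share of those clusters, and each cluster they hit yields its full relaxed value, less the added seeds.

To make this precise, fix $x\in[0,1]^V$ with $|x|\le k$, and define
\[
J(A)=\sum_{v\in V}(1-x_v)\Pr[v\conn A],\qquad L=\{v:x_v<2/3\}.
\]

\begin{Lemma}
\label{lem:perc}
Consider the undirected IC model. Let $\lambda\ge1$ be an integer, and put $\Lambda=24\lambda$ and $R=16\Lambda^5$. Suppose that $J(A\cup\{z\})-J(A)\le2\lambda$ for every node $z$. Then there is a set $H\subseteq L$ with $J(A)\ge J(H)/(4\Lambda)$ and
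\[
\sum_{u\in V}x_u\,\E\Big[(|C_u|-1)\,\one\big[C_u\subseteq L\setminus H,\ |C_u|>R\big]\Big]\le\frac{\OPT}4 .
\]
\end{Lemma}

\noindent\textbf{Algorithm 3.} Put $\lambda_0=\lceil4/c_0\rceil$ and $\lambda=10(1+\lambda_0)$. Let $\epsilon$ be a sufficiently small absolute constant.
\begin{enumerate}
\item Let $S_0$ be the set given by Fact~\ref{f:kl}.
\item Run Algorithm 2. Let $S_1$ be its output, and keep its $\cC$ and $(x,X)$.
\item Start from $A=\emptyset$. Estimate the marginal gains in $J$ within $\pm1$ by sampling, and keep adding a node as long as some estimate is at least $\lambda+1$.
\item Repeat steps 3 and 4 of Algorithm 2, but set $p_u=1$ for all $u\in A$ before applying Lemma~\ref{lem:pipage}. Let $S_2$ be the result.
\item Return the best of $S_0,S_1,S_2$ according to $f$.
\end{enumerate}

\begin{theorem}
\label{th:ic}
There is an absolute constant $c>0$ such that, in the undirected IC model, Algorithm~3 returns a set $S$ of at most $k$ nodes with $\Ext(S)\ge(1-1/e+c)\OPT$, with probability at least $1-\delta$. Its running time is polynomial in the input size and $\log\frac1\delta$.
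\end{theorem}

\section{Related work}
\label{sec:work}

Kempe et al.\ \cite{KKT} introduced the approximation of influence spread. Reverse sampling \cite{BBCL} made it fast, and nearly linear time is now known for every budget \cite{Seddighin,Zhang}. In undirected IC networks, Khanna and Lucier \cite{KL} showed that the greedy algorithm beats $1-1/e$ by a constant. Schoenebeck, Tao and Yu \cite{STY} studied the limits of this effect. All of these results count the seeds.

Outward influence and its estimation are due to Nguyen et al.\ \cite{NNVD}. The idea of sampling only non-trivial cascades comes from that paper and from its reverse-sampling counterpart \cite{SKIS}. Lu and Lakshmanan \cite{LL} subtract a cost per seed and obtain $1-1/e$ up to an additive loss that grows with the size of the optimal seed set. Bazgan et al.\ \cite{BCNS} count only non-seeds in a deterministic threshold model.

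For non-monotone submodular functions under a cardinality constraint, the ratios quoted above are due to Buchbinder and Feldman \cite{BF} and to Aggarwal and Du \cite{AD}. The value-oracle bound is due to Oveis Gharan and Vondr\'ak \cite{OV} for matroids and to Qi \cite{Qi} for cardinality constraints. Our algorithms are not subject to it, because they work with the clusters explicitly.

The closest techniques come from Max-Cut with a cardinality constraint, where semidefinite programming gives about $0.858$ \cite{RT,MPV}. Those algorithms treat pairs, whereas our clusters have unbounded size. Rounding a Gaussian projection through a probability function goes back to Feige and Langberg \cite{FL}. Squared Gaussians are familiar as the intensities of permanental point processes \cite{MM}, whose void probabilities are given by determinants. We do not know of an earlier use of them for rounding. The potential argument behind Lemma~\ref{lem:decor} is in the spirit of weak regularity \cite{FK}.

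\section{Conclusion}
\label{sec:con}

In undirected networks, removing the seeds from the objective does not cost the classical guarantee. The ratio $1-1/e-\epsilon$ is achievable for all samplable undirected models, and $1-1/e$ is optimal for that class. When edges are independent, it can be exceeded by a constant. Two questions remain: the best ratio under undirected IC, and whether these guarantees can be obtained at the speed of reverse sampling.

\appendix

\subsection*{Proof of Theorem~\ref{th:hard}}

Feige \cite{Feige} showed that, for every $\epsilon>0$, it is NP-hard to distinguish two cases for a family of sets over $M$ elements. In the first, some $k$ sets cover all elements. In the second, any $k$ sets cover at most $(\alpha+\epsilon)M$ elements. We may assume that every element lies in some set.

Create a node for each set. For each element, form a group from the sets that contain it, and pad the group with private nodes to a common size $r\ge k/\epsilon$. Let each group be active with probability $q=\epsilon/M^2$.

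Two or more groups are active with probability at most $M^2q^2$. This event contributes at most $M^2q^2\cdot Mr=\epsilon qMr$ to the outward influence of any set. Any given group is the only active one with probability between $(1-\epsilon)q$ and $q$.

In the first case, the cover has outward influence at least $(1-\epsilon)qM(r-k)\ge(1-\epsilon)^2qMr$. In the second case, any $k$ nodes hit at most $(\alpha+\epsilon)M$ groups, since a private node can be replaced by a set from its group. So $\OPT\le(\alpha+2\epsilon)qMr$. Rescaling $\epsilon$ finishes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:sketch}}

If $g$ has an edge, then $\sum_u(|C_u|-1)\ge1$. Hence $\sum_u\Ext(\{u\})\ge\Gamma$, and $\OPT\ge\Gamma/n$.

For each sampled graph, the sum of $\phi$ over its non-trivial clusters lies in $[0,n]$. Its mean, multiplied by $\Gamma$, is the expectation in the lemma. By Hoeffding's inequality, the error exceeds $\epsilon\Gamma/n^2$ with probability at most $2\exp(-2T\epsilon^2/n^6)$. A union bound finishes the proof. \qed

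\subsection*{Proof of Lemma~\ref{lem:decor}}

Let $S^*$ attain $f^*$ and let $P^*=(\one_{S^*},\one_{S^*}\one_{S^*}^{\top})$. Since $f$ is subadditive, $f^*$ is within a factor $k$ of the best value of a single node. So we can list $O(\epsilon^{-1}\log 2k)$ values $\tau$, one of which lies in $[f^*/(1+\epsilon)^2,\,f^*/(1+\epsilon)]$. We run the search below for each $\tau$, and return a point found for the largest $\tau$ that succeeds.

Use the Euclidean norm $\|(x,X)\|^2=2k\|x\|_2^2+\|X\|_F^2$. At a feasible point this is at most $3k^2$, because $\|x\|_2^2\le k$ and $\|X\|_F\le\tr X\le k$.

Each vertex of the search tree is a convex set. The root consists of the feasible points with $\Phi\ge\tau$. Empty sets are discarded. In a non-empty set, compute the point $P$ of minimum norm. If its covariance satisfies $K\preceq\eta kI$, the search succeeds.

Otherwise, take a unit vector $b$ with $b^{\top}Kb>\eta k$. For each $t$ in a grid on $[-\sqrt k,\sqrt k]$ of spacing at most $\sqrt{\eta k}$, create a child by adding the linear constraint
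\[
q_t(x,X):=b^{\top}Xb-2t\,b^{\top}x+t^2\le\eta k/2 .
\]
We have $q_t(P^*)=(b^{\top}\one_{S^*}-t)^2\le\eta k/4$ for some grid point $t$. So if a set contains $P^*$, then so does one of its children.

On the other hand, $q_t(P)=b^{\top}Kb+(b^{\top}x-t)^2>\eta k$. Hence the minimum-norm point $P'=(x',X')$ of a child satisfies
\[
\eta k/2\le\|X-X'\|_F+2\sqrt k\,\|x-x'\|_2\le\sqrt3\,\|P-P'\| .
\]
Since $P$ has minimum norm in a convex set containing $P'$,
\[
\|P'\|^2\ge\|P\|^2+\|P'-P\|^2\ge\|P\|^2+\eta^2k^2/12 .
\]
The tree therefore has depth at most $36/\eta^2$ and degree $O(\eta^{-1/2})$. The search succeeds whenever $\tau\le f^*$.

As usual, we have treated convex programs as solved exactly. For $\tau\le f^*/(1+\epsilon)$, the point $P^*$ satisfies all added constraints on its branch with slack. The sets on that branch thus contain balls of inverse-polynomial radius in the free variables. The ellipsoid method then has exponentially small error, which does not affect the argument. \qed

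\subsection*{Proof of Lemma~\ref{lem:convex}}

Write $\Theta_t=\psi+2t\gamma+t^2\beta$, where $\psi=\Theta_0$, $\gamma=ax/d$ and $\beta=x^2/d$. Put $w=1-x$. At $x=\frac12$, both definitions give $s=\frac12$, $s'=-1$, $a=\frac34$ and $a'=\frac12$. All our functions are therefore continuously differentiable there, and the two halves can be treated separately.

\textbf{Case $x\le\frac12$.} Here $d=1$, $\beta=x^2$, $\gamma=x^{3/2}(1+x)\sqrt w$, and
\begin{equation}
\label{eq:low}
h=2\ell-\ln(1+x)-x-x^2,\qquad \psi=2\ell-\ln(1+x)+w\ell-x^3-x^4 .
\end{equation}
Thus $h(0)=h'(0)=0$ and $h''=2/w^2+1/(1+x)^2-2>0$.

The power series of $(1+x)/w^2+1/(1+x)^2$ has coefficient $3j+2$ for even $j$ and $j$ for odd $j$. Therefore
\[
\psi''=\frac{1+x}{w^2}+\frac1{(1+x)^2}-6x-12x^2\ \ge\ x\,G(x),
\]
where
\[
G(x)=\frac2x-5-4x+3x^2+14x^3+5x^4+20x^5 .
\]
We have $G(0.45)>0.1$ and $3.25<G'(0.45)<3.26$. Also $G''\ge6+4/x^3+400x^3\ge86$. With $z=x-0.45$, this gives
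\begin{equation}
\label{eq:G}
G(x)\ge0.1+G'(0.45)\,z+43z^2>0 ,
\end{equation}
since the discriminant is negative. So $\psi''\ge0$.

Next,
\[
\gamma''=\frac{3+3x-32x^2+24x^3}{4\sqrt{xw^3}} .
\]
On $[0,\frac12]$ the numerator first increases and then decreases, and it is positive at $0$ and at $0.45$. Hence $\gamma''\ge0$ and $\Theta_t''\ge0$ for $x\le0.45$.

For $0\le z\le0.05$, the denominator is at least $1$, and the derivative of the numerator is at least $-101/9$. So $\gamma''\ge-11.3z$. By \eqref{eq:G},
\[
\Theta_t''\ge\psi''-22.6\,tz+2t^2\ge\psi''-64z^2\ge0.45\,(0.1+3.25z+43z^2)-64z^2 .
\]
The right side is concave in $z$, and it is positive at $z=0$ and at $z=0.05$.

\textbf{Case $x\ge\frac12$.} Here $d=4x^2/(4x-1)$, $d/s=4x$, $\beta=x-\frac14$ and $\gamma=x-\frac18$. With $q=1-\beta=w+\frac14$,
\begin{equation}
\label{eq:high}
\frac{a^2}d=x+\frac1{64\beta},\qquad h=2\ell-\ln(4xq)+1-\frac1{64\beta}-\frac{81}{64q} .
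\end{equation}
Since $\beta$ and $\gamma$ are linear,
\[
h''=\frac2{w^2}+\frac1{q^2}+\frac1{x^2}-\frac1{32\beta^3}-\frac{81}{32q^3},\qquad
\Theta_t''=\frac2{w^2}+\frac1{q^2}-\frac1x-\frac{81}{32q^3}.
\]
The AM--GM inequality applied to $q=\frac w2+\frac w2+\frac14$ gives $q^3\ge27w^2/16$. Hence $81/(32q^3)\le3/(2w^2)$. In addition, $1/x\le2\le1/(2w^2)$, and $32\beta^3\ge4x^3\ge x^2$. Both second derivatives are therefore nonnegative.

Finally, $h\ge0$ because $h$ is convex and $h(0)=h'(0)=0$. \qed

\subsection*{Proof of Lemma~\ref{lem:marg}}

Since $h\ge0$, we have $p_u\in[0,1]$. Let $C$ be a set on which all $x_u<1$. Let $D_s$ be the diagonal matrix of the $s(x_u)$, let $\mathbf a$ be the vector of the $a(x_u)$, and let $K_C$ be the restriction of $K$ to $C$. The standard Gaussian integral gives
\begin{equation}
\label{eq:gauss}
-2\ln\E\prod_{u\in C}(1-p_u)=\sum_{u\in C}h(x_u)+\ln\frac{\det(D_s+K_C)}{\det D_s}+\mathbf a^{\top}(D_s+K_C)^{-1}\mathbf a .
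\end{equation}
For $C=\{u\}$ we have $K_{uu}=x_u(1-x_u)$, and the right side equals $2\ell(x_u)$ by the definition of $h$. So $\E p_u=x_u$.

We claim that $\Var\,p_u\le7x_uK_{uu}$. For $x_u\ge\frac12$, this follows from $\Var\,p_u\le x_u(1-x_u)$. For $x_u\le\frac12$, the derivative of $p_u$ in $\xi_u$ is at most $|a+\xi_u|/s$ in absolute value. The Gaussian Poincar\'e inequality then gives
\[
\Var\,p_u\le K_{uu}\frac{a^2+K_{uu}}{s^2}=K_{uu}\,x_u\frac{(1+x_u)^2+1}{1-x_u}\le7x_uK_{uu}.
\]
By Gebelein's inequality, functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. Therefore
\[
\Var\,|p|\le7\sum_{u,v}\sqrt{x_ux_v}\,|K_{uv}|\le7k\|K\|_F\le7\sqrt\eta\,k^2,
\]
where we used $\|K\|_F^2\le\eta k\,\tr K\le\eta k^2$. Since $\E|p|\le k$, the lemma follows. \qed

\subsection*{Proof of Lemma~\ref{lem:key}}

In this proof $m=m_C$ and $Z=Z_C$. The letter $x$ denotes the \emph{average} $m/r$, and $\mathbf x$ denotes the vector $(x_u)_{u\in C}$. Put $w=1-x$ and $P=\E\prod_{u\in C}(1-p_u)$. Then $\E F_C(p)=r(w-P)$ and $\Phi_C=r(Z-x)$.

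If $Z\le x$, the claim holds because $F_C\ge0$. If some $x_u=1$, it holds because $P=0$. So assume that all $x_u<1$ and that $x<Z$. Then $x>0$, since $Z\le m$. We must show
\begin{equation}
\label{eq:goal}
w-P\ge(\alpha+y^2/500)(Z-x).
\end{equation}

\textbf{Step 1: separating the nodes.} Put $\nu=1+m-Z\ge1$. The off-diagonal part of $X$ on $C$ is symmetric and has nonnegative entries. By the definition of $Z$, its row sums are at most $\nu-1$, and hence so is its operator norm. With $D_x=\mathrm{diag}(\mathbf x)$, we get
\[
K_C\preceq D_x+(\nu-1)I-\mathbf x\mathbf x^{\top}.
\]
For $\theta\in[0,1]$ we have $s(x_u)+\theta x_u\ge\theta d(x_u)\ge\theta$. Consequently
\begin{equation}
\label{eq:dom}
D_s+\theta K_C\preceq\nu(D_s+\theta D_x)-\theta\,\mathbf x\mathbf x^{\top}.
\end{equation}
Write $s_u,a_u,d_u$ for the values at $x_u$. Since $K_C\succeq0$, the determinant term in \eqref{eq:gauss} is
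\[
\int_0^1\tr\big(K_C(D_s+\theta K_C)^{-1}\big)\,d\theta
\ \ge\ \frac1\nu\sum_u\int_0^1\frac{x_u(1-x_u)}{s_u+\theta x_u}\,d\theta
=\frac1\nu\sum_u(1-x_u)\ln\frac{d_u}{s_u}.
\]
For any vector $b$ and any $t\ge0$, inequality \eqref{eq:dom} with $\theta=1$ gives
\[
\mathbf a^{\top}(D_s+K_C)^{-1}\mathbf a
\ge2\mathbf a^{\top}b-\nu\sum_ud_ub_u^2+(\mathbf x^{\top}b)^2
\ge2(\mathbf a+t\mathbf x)^{\top}b-\nu\sum_ud_ub_u^2-t^2 .
\]
Take $b_u=(a_u+tx_u)/(\nu d_u)$. Together with \eqref{eq:aux} and \eqref{eq:gauss}, the two bounds give
\[
-2\ln P\ge\Big(1-\frac1\nu\Big)\sum_uh(x_u)+\frac1\nu\sum_u\Theta_t(x_u)-t^2 .
\]

\textbf{Step 2: equalizing the marginals.} By Lemma~\ref{lem:convex} and Jensen's inequality, we may replace each $x_u$ by $x$. From now on all functions are evaluated at $x$, including $\beta=x^2/d$ and $\gamma=ax/d$. Put $N=r/\nu$. Then
\begin{equation}
\label{eq:N}
N\le r,\qquad \frac1N=x+\frac{1-Z}r\le x+\frac{1-Z}2,\qquad Z\le Nx\le1 .
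\end{equation}
Here $Z\le Nx=m/\nu$ is equivalent to $(m-Z)(1-Z)\ge0$. We have $N\beta\le x<1$, so we may choose $t=N\gamma/(1-N\beta)$. This yields
\begin{equation}
\label{eq:hom}
-2\ln P\ge rh+Nw\ln\frac ds+\frac{N}{1-N\beta}\cdot\frac{a^2}d .
\end{equation}

\textbf{Step 3: the case $x\le\frac12$.} Put $B=x+x^2$ and $\rho=\ln(1+x)-w\ell$. Then $a^2=(1-x^2)B$, and \eqref{eq:low} gives $h+w\ell=2\ell-\rho-B$. Using $rh\ge Nh$ in \eqref{eq:hom},
\begin{equation}
\label{eq:case1}
-2\ln P\ge N(2\ell-\rho)+\frac{N(N-1)x^2}{1-Nx^2}\,B .
\end{equation}
We need two power series estimates. In each, we drop the negative terms and bound the tail by a geometric series:
\begin{align}
\rho&=\sum_{j\ge3}\Big(\frac{(-1)^{j+1}}j+\frac1{j(j-1)}\Big)x^j\le\frac{x^3}2+\frac{x^5}{4(1-x^2)}\le\frac7{12}x^3,\label{eq:s1}\\
2+2\ell-\frac{2\ell-\rho}x&=\sum_{j\ge1}\frac{3+(-1)^jj}{j(j+1)}\,x^j\le x+\frac56x^2+\frac{7x^4}{20(1-x^2)}\le B-\frac{x^2}{20}.\label{eq:s2}
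\end{align}
Define $\zeta$ by $Nx=x+w\zeta$. By \eqref{eq:N} and $Z>x$, we have $N\ge2/(1+x)$. Therefore
\[
\frac x{1+x}\le\zeta\le1,\qquad w\zeta\ge Z-x .
\]
In terms of $\zeta$,
\[
N=1-\zeta+\frac\zeta x,\qquad \frac{N(N-1)x^2}{1-Nx^2}=\zeta-\frac{\zeta(1-\zeta)}{1+x(1-\zeta)} .
\]
Substituting these and \eqref{eq:s2} into \eqref{eq:case1} gives
\begin{equation}
\label{eq:lower}
-2\ln P\ge2\ell+2\zeta+\frac{\zeta x^2}{20}-\zeta(1-\zeta)\Big(\frac\rho\zeta+\frac B{1+x(1-\zeta)}\Big).
\end{equation}
By \eqref{eq:s1}, $\rho/\zeta\le\frac7{12}x^2(1+x)\le\frac7{32}$. Since $(1+x\zeta)(1+x(1-\zeta))\ge1+x$, the second fraction in the bracket is at most $x(1+x\zeta)\le\frac12+\frac\zeta4$. So the bracket is at most $\frac{23}{32}+\frac\zeta4$.

The power series of $-2\ln(1-\alpha\zeta)$ has positive coefficients whose sum is $2$. With $\kappa=2-2\alpha-\alpha^2>\frac13$, it follows that
\[
-2\ln(1-\alpha\zeta)\le2\alpha\zeta+\alpha^2\zeta^2+\kappa\zeta^3=2\zeta-\zeta(1-\zeta)\Big(\frac2e+\kappa\zeta\Big).
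\]
We have $\frac2e-\frac{23}{32}>\frac1{60}$. Comparing with \eqref{eq:lower},
\[
P\le w(1-\alpha\zeta)e^{-\sigma/2},\qquad\text{where }\sigma=\frac{\zeta x^2}{20}+\frac{\zeta(1-\zeta)}{60}.
\]
Recall that $y=\max\{x,1/r\}\le\frac12$. If $\zeta\le\frac12$, then $\sigma\ge\zeta/120$. Otherwise $rx\ge Nx\ge\zeta>\frac12$, so $x\ge y/2$. In both cases $\sigma\ge\zeta y^2/80$, and hence $1-e^{-\sigma/2}\ge\zeta y^2/161$. Since $1-\alpha\zeta\ge1/e$,
\[
w-P\ge w\zeta\Big(\alpha+\frac{y^2}{161e}\Big),
\]
which implies \eqref{eq:goal}.

\textbf{Step 4: the case $x>\frac12$.} Put $z=1-Z\in[0,w)$ and $q=w+\frac14$. By \eqref{eq:N}, we have $1/N\le x(1+2z)$ and $1/N-\beta\le(1+2z)/4$. Thus \eqref{eq:high} and \eqref{eq:hom} give
\begin{equation}
\label{eq:case2}
-2\ln P\ge2h+\frac Q{1+2z},\qquad\text{where }Q=\frac{w\ln4x}x+4x+\frac1{16\beta}.
\end{equation}

We first show that $\chi:=2h+Q-2\ell-2$ exceeds $0.018$. At $x=\frac12$ it equals $5\ln2-2\ln3-\frac54>0.018$. Its derivative is
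\[
\chi'=\Big(\frac2w+\frac2q-\frac{81}{32q^2}\Big)+\Big(4-\frac1{32\beta^2}-\frac2x+\frac{w-\ln4x}{x^2}\Big).
\]
Subtract $\frac43$ from the first bracket and multiply by $96wq^2$. The result is
\[
12-107w+320w^2-128w^3\ge12-107w+256w^2>0 .
\]
In the second bracket, use $\beta\ge\frac14$ and $\ln4x\le\ln2+2x-1$. It is then at least
\[
3.5-\frac5x+\frac{1.3}{x^2}\ge3.5-\frac{25}{5.2}>-\frac43 .
\]
So $\chi'>0$, and $\chi>0.018$.

We next bound the effect of $z$. Since $(\ln4x)/x\le4/e<1.5$, we have $Q\le4.25-2.5w$. Hence $Qw\le\frac32$ and $(Q-4)z\le\frac18$. These two bounds imply
\[
Q\,\big(2w+(e-1)z\big)\le2(e-1)(1+2z).
\]
Combining this with $\ln(1+v)\ge2v/(2+v)$ for $v\ge0$,
\[
Q-\frac Q{1+2z}\le\frac{4(e-1)z}{2w+(e-1)z}\le2\ln\Big(1+\frac{(e-1)z}w\Big).
\]
Now \eqref{eq:case2} gives $P\le e^{-0.009}(w/e+\alpha z)$. Therefore $w-P\ge\alpha(w-z)+0.003w$. Since $w-z=Z-x$ and $y\le1$, this implies \eqref{eq:goal}. \qed

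\subsection*{Proof of Lemma~\ref{lem:pipage}}

Let $\mu=\max\{1,|p|/k\}$. In the last expression of \eqref{eq:F}, dividing $p$ by $\mu$ does not decrease the factor $1-p_v$. The other factor is concave along rays from the origin and vanishes there. So $F(p)\le\mu F(p/\mu)$.

The function $F$ is multilinear with nonpositive mixed derivatives. It is therefore convex along any direction that moves mass from one coordinate to another. Start from $p/\mu$. While two coordinates are fractional, move mass between them, without decreasing $F$, until one is integral. Round a last fractional coordinate to the better of $0$ and $1$.

Since $k$ is an integer, the resulting set $S$ has at most $k$ nodes. It satisfies $f^*\ge f(S)\ge F(p/\mu)$. Thus $F(p)\le\mu f(S)\le f(S)+(\mu-1)f^*$. \qed

\subsection*{Proof of Theorem~\ref{th:main}}

Here $\epsilon$ and $\delta$ denote the parameters passed to the algorithm. Assume that $|f(S)-\Ext(S)|\le\epsilon\OPT$ for all $S$. By Lemma~\ref{lem:sketch}, this fails with probability at most $\delta$. By Lemmas~\ref{lem:decor}, \ref{lem:marg}, \ref{lem:key} and~\ref{lem:pipage}, one run of step 3 gives
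\[
\E f(S)\ge\alpha\Phi-\epsilon f^*\ge(\alpha-3\epsilon)f^* .
\]
We always have $f(S)\le f^*$. So with probability at least $\epsilon$, a run falls short of its expectation by at most $\epsilon f^*$. After step 4, $f(S)\ge(\alpha-4\epsilon)f^*$ with probability at least $1-\delta$. Since $f^*\ge(1-\epsilon)\OPT$, we get $\Ext(S)\ge(\alpha-6\epsilon)\OPT$. \qed

\subsection*{Proof of Lemma~\ref{lem:perc}}

For $z\in U\subseteq V$, let $C_z^U$ be the cluster of $z$ in the live graph induced on $U$. Define
\[
H=\big\{z\in L:\ \E\min\{|C_z^L|,\Lambda^2\}\ge\Lambda/2\big\},\qquad W=L\setminus H .
\]

\textbf{The set $A$ captures a share of $H$.} We may assume that $H$ is non-empty. Nodes of $L$ have weight at least $\frac13$ in $J$. So for $z\in H$,
\[
2\lambda\ge J(A\cup\{z\})-J(A)\ge\frac13\Big(\frac\Lambda2-\Lambda^2\Pr[z\conn A]\Big).
\]
Since $\Lambda=24\lambda$, this gives $\Pr[z\conn A]\ge1/(4\Lambda)$.

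Now merge $A$ into one node $o$. This preserves $\Pr[v\conn A]$ and does not decrease $\Pr[v\conn H]$. Fact~\ref{f:kn} gives $\Pr[v\conn A]\ge\Pr[v\conn H]/(4\Lambda)$ for every $v$. Hence $J(A)\ge J(H)/(4\Lambda)$.

\textbf{Clusters in $W$ are small.} We claim that $\E|C_z^W|\le\Lambda$ for all $z\in W$. Suppose not, and scale down all edge probabilities within $W$ until the largest expected cluster size equals $\Lambda$. Let $z$ attain it. We have $\min\{t,\Lambda^2\}\ge t-t^2/(4\Lambda^2)$ for $t\ge0$. So Fact~\ref{f:an} gives $\E\min\{|C_z^W|,\Lambda^2\}\ge3\Lambda/4$ in the scaled model. By monotonicity $z\in H$, a contradiction.

Let $\pi_u$ be the probability that $u$ has a live edge. Fix $u\in W$, let $Y$ be the number of its live neighbors in $W$, and put $\mu=\E Y\le\Lambda-1$. Then $\pi_u\ge1-e^{-\mu}\ge\mu/(1+\mu)$, so
\[
\E Y^2\le\mu(1+\mu)\le\Lambda^2\pi_u .
\]
The quantity $|C_u^W|-1$ is at most the total size of the clusters of these neighbors in $W\setminus\{u\}$. Those clusters are independent of the edges at $u$. By the Cauchy--Schwarz inequality and Fact~\ref{f:an},
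\[
\E(|C_u^W|-1)^2\le\Lambda^3\,\E Y^2\le\Lambda^5\pi_u .
\]
If $C_u\subseteq W$, then $C_u=C_u^W$. Hence the sum in the lemma is at most
\[
\frac{\Lambda^5}R\sum_ux_u\pi_u=\frac1{16}\sum_ux_u\pi_u .
\]

\textbf{Comparison with $\OPT$.} Let $S$ consist of the $k$ nodes with the largest $\pi_u$, and seed each of them independently with probability $\frac12$. A cluster with $r\ge2$ nodes, $j$ of them in $S$, has expected value $r(1-2^{-j})-j/2\ge j/4$. Therefore
\[
\OPT\ge\frac14\sum_{u\in S}\pi_u\ge\frac14\sum_ux_u\pi_u ,
\]
which completes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:ic}}

If $\OPT\ge\lambda_0k$, then Fact~\ref{f:kl} gives
\[
\Ext(S_0)\ge(\alpha+c_0)\OPT-k\ge(\alpha+3c_0/4)\OPT .
\]
So assume that $\OPT<\lambda_0k$.

When the estimates in step 3 are accurate, $J(A)\ge\lambda|A|$, and all remaining gains are at most $\lambda+2\le2\lambda$. Let $\Lambda$, $R$ and $H$ be as in Lemma~\ref{lem:perc}. Apply Lemma~\ref{lem:sketch} to the functions
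\[
|C\setminus U|\,\one[C\cap U\ne\emptyset],\qquad \one[v\in C,\ C\cap U\ne\emptyset],\qquad (|C|-1)\,\one[v\in C\subseteq U,\ |C|>R],
\]
over all $U\subseteq V$ and $v\in V$. This family is fixed before $x$, $A$ and $H$ are chosen. Lemma~\ref{lem:decor} then gives $\Phi\ge(1-3\epsilon)\OPT$.

Since $Z_C\le\min\{1,m_C\}$, we have $\Phi_C^+\le|C|-m_C$ and $\Phi_C^+\le(|C|-1)m_C$. Call $C\in\cC$ \emph{good} if $|C|\le R$ or $C\not\subseteq L$. Let $\Phi_{good}$ be the sum of $\omega\Phi_C^+$ over the good clusters.

By the first bound on $\Phi_C^+$, the clusters that meet $H$ contribute at most $J(H)+\epsilon\OPT$ to $\Phi$. By the second bound and Lemma~\ref{lem:perc}, the clusters that are not good and avoid $H$ contribute at most $(\frac14+\epsilon)\OPT$. For small $\epsilon$ it follows that $\Phi_{good}+J(H)\ge\OPT/2$.

\textbf{Case $\Phi_{good}\ge\OPT/4$.} Put $c_1=1/(500R^2)$. We claim that every good cluster satisfies $\E F_C(p)\ge(\alpha+c_1)\Phi_C^+$. Let $\bar x=m_C/|C|$. Lemma~\ref{lem:key} proves the claim when $|C|\le R$ or $\bar x\ge1/20$. Otherwise, $C$ contains a node with marginal at least $\frac23$, and
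\[
\E F_C(p)\ge|C|\big(\tfrac23-\bar x\big)\ge0.64\,|C|(1-\bar x)\ge0.64\,\Phi_C^+ .
\]
Hence $\E F(p)\ge\alpha\Phi+c_1\OPT/4$. As in the proof of Theorem~\ref{th:main}, $\Ext(S_1)\ge(\alpha+c_1/4-O(\epsilon))\OPT$.

\textbf{Case $J(H)\ge\OPT/4$.} Let $p'$ be $p$ with the coordinates in $A$ set to $1$. Clusters that avoid $A$ are unaffected. If $C$ meets $A$, then
\[
\E F_C(p')\ge|C|-m_C-|C\cap A|\ge\alpha\Phi_C+\frac{|C|-m_C}e-|C\cap A| .
\]
Clusters with one node contribute at most $|A|$ to $J(A)$. Also $\omega\sum_{C\in\cC}|C\cap A|\le|A|$. Summing over $\cC$,
\[
\E F(p')\ge\alpha\Phi+J(A)/e-2|A|-\epsilon\OPT .
\]
We have $|p'|\le|p|+|A|$ and $f^*\le2\lambda_0k$. So Lemma~\ref{lem:pipage} loses at most $\epsilon f^*+2\lambda_0|A|$ in expectation. By the choice of $\lambda$, we have $(2+2\lambda_0)|A|\le J(A)/5$. The net gain over $\alpha\Phi-O(\epsilon)\OPT$ is therefore at least
\[
\Big(\frac1e-\frac15\Big)J(A)\ge\frac{J(H)}{24\Lambda}\ge\frac{\OPT}{96\Lambda}.
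\]
Thus $\Ext(S_2)\ge(\alpha+1/(96\Lambda)-O(\epsilon))\OPT$.

In every case, one of the three sets has ratio at least $\alpha+2c-O(\epsilon)$, where $2c=\min\{3c_0/4,\ c_1/4\}$. Choosing among them by $f$ loses at most $2\epsilon\OPT$. Take $\epsilon$ small compared with $c$, and run each randomized step with failure probability at most $\delta/5$. \qed

\end{document}
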